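# Outliers of the random Green's matrix at fixed optical thickness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar Green's matrix of $N$ independent uniform points in a ball, as $N\to\infty$ at fixed optical thickness. We determine its spectrum at any fixed distance outside the curve on which radiative transfer becomes critical. Of order $\sqrt N$ eigenvalues lie along two spirals and come from close pairs. All others come from an explicit Poisson process of triangles, and they stay random in the limit. The eigenvectors are only partly localized, and their inverse participation ratios tend to zero as the curve is approached. The proof rests on a criterion for the absence of eigenvalues, valid for non-Hermitian Euclidean matrices with a regular kernel, a bounded mean-field resolvent and a uniformly small dressed kernel.

## I. Introduction

The entries of a Euclidean random matrix are the values of one function on pairs of random points [1]. The main non-Hermitian example is the Green's matrix, whose eigenvalues give the frequencies and decay rates of the modes of a cloud of point scatterers [2,3]. Goetschy and Skipetrov [4,5] built a theory of such matrices on a Gaussian approximation. It predicts a closed curve, the borderline, that encloses the eigenvalues.

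The simulations of Ref. [4] also show eigenvalues outside this curve, which the theory does not describe. They follow two spirals and are attributed to proximity resonances of close pairs [2,6], with an inverse participation ratio (IPR) near $1/2$. Are the spirals all that lies outside the borderline, and do their eigenvectors really live on pairs? We have not found these questions addressed. Transport equations have been used without proof to locate lasing thresholds and resonance bands [7,8]. The closest rigorous results on Euclidean matrices that we know concern Hermitian kernels in other regimes [9–11]. Outliers are well understood when the entries are independent [12,13], and sparse random graphs provide an analogue of the partial localization found below [13].

In this paper we show that the answer to both questions is no, for scalar waves in a ball of fixed optical thickness. The orders of magnitude are easy to guess, since about $N^{(3-m)/2}$ groups of $m$ points fit within a wavelength. The difficulty is that the coupling of such a group to the rest of the cloud has norm of order one. We first prove a general criterion for the absence of eigenvalues. We then use it to eliminate all isolated points, and obtain the limiting law of the outliers and the weight that their eigenvectors spread over the cloud. Our borderline is defined by radiative transfer and strictly encloses the low-density curve of Ref. [4]. We prove nothing about the eigenvalues inside it.

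## II. Foundations and notation

Let $V\subset\mathbb R^d$ be a ball and let $\mu$ be the uniform measure on $V$ of total mass $N$. Take independent uniform points $X=\{x_1,\dots,x_N\}$ and a kernel $f$, which may depend on $N$, and put $A_{ij}=f(x_i,x_j)$. Since $f$ can be divided by the spectral parameter, it suffices to study $M=(1-A)^{-1}$.

Let $T$ be the operator with kernel $f$ on $L^2(\mu)$. The *dressed kernel* $s$ is the kernel of $S=T(1-T)^{-1}$. The *ladder operator* $K$ has kernel $|s|^2$. The response of the random medium is described by
$$
\mathcal G(x,y)=f(x,y)+\sum_{i,j}f(x,x_i)M_{ij}f(x_j,y),\qquad
\Gamma(y,y')=\sum_j\overline{\mathcal G(x_j,y)}\,\mathcal G(x_j,y'). \tag{1}
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-m})$ for every $m$. We write $a\prec b$ if $a\le N^\epsilon b$ w.o.p. for every $\epsilon>0$. Such statements may be proved for a Poisson process of intensity $\mu$, which has exactly $N$ points with probability of order $N^{-1/2}$. The appendices use the Poisson process. Constants $C$ do not depend on $N$.

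## III. Absence of eigenvalues for non-Hermitian Euclidean matrices

**Theorem 1.** *Fix $d$, $C_0$ and $\delta>0$. Let the supremum of $|f|$ and the Lipschitz constant of $f$, in units of the radius of $V$, be at most $N^{C_0}$. Suppose that $1-T$ is invertible and that*
$$
\|S\|\le C_0,\qquad \sup|s|\le C_0N^{-\delta},\qquad \sum_{n\ge0}K^n1\le C_0,\qquad u:=\sum_{n\ge0}(K^{\mathsf T})^n1\le C_0. \tag{2}
$$
*Then w.o.p. $1-A$ is invertible, and*
$$
\|M\|\prec1,\qquad \sup|\mathcal G|\prec N^{-\delta}. \tag{3}
$$
*Moreover, w.o.p. and uniformly in $y,y'\in V$,*
$$
\Gamma(y,y')=\int\overline{s(x,y)}\,s(x,y')\,u(x)\,d\mu(x)+O(N^{-\delta/4}). \tag{4}
$$
*All estimates are uniform in $f$.*

The proof is in Appendix A. It replaces the continuous medium by points, one at a time, in such a way that $\mathcal G$ is almost a martingale. This adapts the method of random characteristics for Wigner matrices [14].

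When $s$ is small, the borderline equations of Ref. [4] reduce to $N^{-1}\iint|s|^2d\mu\,d\mu=1$. This is the Rayleigh quotient of $K$ on constant functions. Condition (2) involves the spectral radius of $K$ instead.

## IV. Application: random Green's matrix

Set the wave number to one, let $V\subset\mathbb R^3$ have radius $R$, and let
$$
A_{ij}=(1-\delta_{ij})\,G(|x_i-x_j|),\qquad G(r)=e^{ir}/r. \tag{5}
$$
We let $N\to\infty$ with the optical thickness $\sigma=3N/R^2>0$ fixed. The density is $\rho=\sigma/(4\pi R)$, and the parameter $\gamma$ of Ref. [4] equals $3\sigma/8$. We denote eigenvalues by $\Lambda$ and write $w=1/\Lambda$.

### A. The borderline

Let $L_\Lambda$ be the radiative transfer operator on $L^2$ of the unit ball $\mathbb B$, with kernel
$$
L_\Lambda(\xi,\eta)=\sigma|w|^2\,\frac{e^{-\sigma\,\mathrm{Im}\,w\,|\xi-\eta|}}{4\pi|\xi-\eta|^2}. \tag{6}
$$
Put $q(\Lambda)=\|L_\Lambda\|$. We call $\{q=1\}$ the *borderline*, and write $\Omega=\{q<1\}$ and $\Omega_\theta=\{q\le\theta\}$ for $0<\theta<1$.

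The function $q$ is continuous. It tends to $0$ at infinity and to $\infty$ at the origin. For $t\le1$, a dilation identifies $L_{\Lambda/t}$ with the compression of $tL_\Lambda$ to $t\mathbb B$, so $q(\Lambda/t)\le tq(\Lambda)$. The borderline therefore meets each ray from the origin once, and $\Omega$ is its exterior. If $\mathrm{Im}\,\Lambda\le-1$, then $\mathrm{Im}\,w\ge|w|^2$ and $\sup L_\Lambda1<1$. Thus the borderline lies strictly above the line $\mathrm{Im}\,\Lambda=-1$.

The low-density curve of Ref. [4] is $\langle1,L_\Lambda1\rangle=|\mathbb B|$. It lies strictly inside ours, because $L_\Lambda1$ is not constant: its gradient diverges logarithmically at $\partial\mathbb B$.

The kernel of $L_\Lambda^2$ is $O(|\xi-\eta|^{-1})$, so this operator maps $L^2$ to $L^\infty$. Hence, on $\Omega$,
$$
u_\Lambda:=\sum_{n\ge0}L_\Lambda^n1\le\frac{C}{1-q(\Lambda)}. \tag{7}
$$

### B. Mapping to small clusters

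Put $r_0=R^{1/24}$ and join two points if their distance is less than $r_0$. Let $X'$ be the set of isolated points. The other connected components are the *clusters*, and $\mathcal C$ is their union. Let $D$ be the direct sum of the Green's matrices of the clusters.

**Proposition 2.** *Fix $\sigma>0$ and $\theta<1$. With probability tending to one, every cluster has two or three points, and the following holds for all $\Lambda\in\Omega_\theta$. The $X'$ block of $\Lambda-A$ is invertible, and its Schur complement is*
$$
\Lambda-D-E(\Lambda),\qquad E\text{ analytic},\qquad \|E(\Lambda)\|\le r_0^{-1/2}. \tag{8}
$$

The first assertion holds because the expected number of connected quadruples is $O(N\rho^3r_0^9)=o(1)$. Equation (8) is proved in Appendices B and C.

### C. Eigenvalues outside the borderline

The eigenvalues of a pair lie on the spirals $\Sigma=\{\pm G(r):r>0\}$. Those of a triangle with sides $r_1,r_2,r_3$ are the roots of
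$$
\Lambda^3-(g_1^2+g_2^2+g_3^2)\Lambda-2g_1g_2g_3,\qquad g_a=G(r_a). \tag{9}
$$
Let $\mathcal T$ be the Poisson process of triangles with intensity
$$
\frac{\sigma^3}{6}\,r_1r_2r_3\,dr_1dr_2dr_3,\qquad 0<r_1\le r_2\le r_3\le r_1+r_2. \tag{10}
$$

**Theorem 3.** *Fix $\sigma>0$, and count the eigenvalues $\Lambda_n$ of (5) with algebraic multiplicity.*

*(a) For each $\theta<1$, with probability tending to one, every $\Lambda_n\in\Omega_\theta$ is within $r_0^{-1/8}$ of an eigenvalue of a cluster of two or three points.*

*(b) Let $\varphi$ be bounded and continuous on $\mathbb C$, with support contained in $\Omega$ and at positive distance from $\Sigma$. Then, in distribution,*
$$
\sum_n\varphi(\Lambda_n)\longrightarrow\sum_{\triangle\in\mathcal T}\ \sum_{\Lambda\text{ root of (9) for }\triangle}\varphi(\Lambda). \tag{11}
$$

*(c) Let $\varphi$ be continuous with compact support in $\Omega$. Then, in probability,*
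$$
\frac1R\sum_n\varphi(\Lambda_n)\longrightarrow\frac{\sigma^2}{6}\int_0^\infty\big[\varphi(G(r))+\varphi(-G(r))\big]r^2\,dr. \tag{12}
$$

*Proof.* We apply Proposition 2 with $\theta$ so close to one that $\Omega_\theta$ contains a fixed neighborhood of the set under study.

(a) The anti-Hermitian part of each block of $D$ has norm at most $2$. The nilpotent part of its Schur triangular form is therefore bounded, and
$$
\|(\Lambda-D)^{-1}\|\le C(\Delta^{-1}+\Delta^{-3}),\qquad \Delta=\mathrm{dist}(\Lambda,\mathrm{spec}\,D).
$$
Let $\mathcal N=\{\Delta<r_0^{-1/8}\}$. On $\Omega_\theta\setminus\mathcal N$ we get
$$
\|(\Lambda-D)^{-1}\|\,\|E(\Lambda)\|\le Cr_0^{-1/8}, \tag{13}
$$
so (8) is invertible there.

(b) Since $r_2\ge r_3/2$, the roots of (9) lie within $C/r_3$ of $\{0,\pm g_1\}$. Only triangles of bounded diameter can thus have a root near the support of $\varphi$.

The mean number of triples of $X$ with sides in a given bounded set converges to the measure (10) of that set. Indeed, two edge vectors have volume element $8\pi^2r_1r_2r_3\,dr_1dr_2dr_3$, and $8\pi^2N\rho^2=\sigma^3/6$. Disjoint triples are independent, and the expected number of overlapping pairs of bounded triples tends to zero. The Chen–Stein theorem [15] gives convergence of these triples to $\mathcal T$. With probability tending to one, each of them is a whole cluster.

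The components of $\mathcal N$ that meet the support therefore consist of a tight number of discs of vanishing radius. By (13), $\det(\Lambda-D-tE)$ has no zero on their boundaries for $0\le t\le1$. Each component thus contains equally many eigenvalues of $A$ and of $D$, which proves (11).

(c) Let $b=4/\inf_\Omega|\Lambda|$. On clusters in which all distances exceed $b$, the matrix $\Lambda-D$ has a bounded inverse. Eliminate them by a second Schur complement. This leaves $\Lambda-D_1-E_1$ with $\|E_1\|\le2r_0^{-1/2}$. Put
$$
U=\tfrac1R\log|\det(\Lambda-D_1-E_1)|,\qquad U^0=\tfrac1R\log|\det(\Lambda-D_1)|,
$$
$$
Y=\tfrac1R\sum_{i<j,\ |x_i-x_j|\le b}\log\big(2+|x_i-x_j|^{-1}\big).
$$
The mean of $Y$ is bounded, and $D_1$ has size at most $CRY$. On compact sets we have $U,U^0\le CY$ and $\int|U^0|\le CY$. Outside $\mathcal N$, (13) gives $|U-U^0|\le CYr_0^{-1/8}$.

By the proof of (b), all but a tight number of the discs forming $\mathcal N$ lie within any prescribed distance of $\Sigma\cup\{0\}$. The area of $\mathcal N$ in a compact set therefore tends to zero in probability, and $U-U^0\to0$ in measure.

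Subharmonic functions on a domain that are locally uniformly bounded above, and have no subsequence tending to $-\infty$ locally uniformly, form a precompact sequence in $L^1_{\rm loc}$ [16]. Hence $U-U^0\to0$ in $L^1_{\rm loc}$, in probability. Taking Laplacians, we may replace $A$ by $D_1$ in (12).

There are $O(r_0^6)=o(R)$ triples on average, so only pairs contribute. The number of pairs with length in a bounded interval $I$ has mean $(1+o(1))\frac{\sigma^2R}{6}\int_Ir^2dr$ and variance $O(R)$. This proves (12). ∎

The limit in (b) is nontrivial for every $\sigma$. A small equilateral triangle has the root $2G(r)$, which lies in $\Omega$ and has imaginary part close to $2$, whereas $|\mathrm{Im}\,\Lambda|<1$ on $\Sigma$.

For small $\sigma$ the borderline lies in the unit disc. Then, for each $t\in(1,2)$, the probability that $\max_n\mathrm{Im}\,\Lambda_n>t$ stays bounded away from $0$ and $1$. The largest decay rate of an optically thin cloud is therefore not self-averaging.

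### D. Localization of eigenvectors

Let $\psi$ be a normalized eigenvector, and let $Z=\sum_{y\in\mathcal C}|\psi_y|^2$ be its weight on the clusters. For a cluster $c$, let $R\xi_c$ be one of its points, and define its radiation pattern
$$
F_c(\omega)=\sum_{y\in c}\psi_ye^{-i\omega\cdot y},\qquad |\omega|=1.
$$

**Theorem 4.** *Fix $\sigma>0$ and $\theta<1$. With probability tending to one, uniformly over normalized eigenvectors of (5) with eigenvalue $\Lambda\in\Omega_\theta$,*
$$
\max_{x\in X'}|\psi_x|=o(1),\qquad \sum_{x\in X'}\psi_x^2=o(1), \tag{14}
$$
$$
1-Z=\sum_c\int_{\mathbb B}L_\Lambda(\xi_c,\eta)\,\Big|F_c\Big(\frac{\eta-\xi_c}{|\eta-\xi_c|}\Big)\Big|^2u_\Lambda(\eta)\,d\eta+o(1). \tag{15}
$$
*Moreover, with $q=q(\Lambda)$ and a constant $C$ that depends only on $\sigma$,*
$$
C^{-1}(1-q)\le Z\le C(1-q),\qquad \sum_x|\psi_x|^4\le C(1-q)^2,\qquad \Big|\sum_x\psi_x^2\Big|\le C(1-q). \tag{16}
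$$

The proof is in Appendix D. Each eigenvector has a core on the clusters and a halo spread over the cloud, and (15) gives the mass of the halo by radiative transfer.

The second quantity in (16) is the IPR. The spirals cross the borderline, so Theorem 3(c) shows that, for every $\epsilon>0$, of order $\sqrt N$ states along them have IPR below $\epsilon$. Since $A$ is symmetric, the self-overlap of left and right eigenvectors [17] at a simple eigenvalue is $|\sum_x\psi_x^2|^{-2}$. It grows at least as fast as $(1-q)^{-2}$.

## V. Conclusion

At fixed optical thickness, the spectrum of the Green's matrix at a fixed distance outside the transport borderline is that of its close pairs and triples. The pairs obey a law of large numbers, and the triples give a random limit. The surrounding cloud moves these eigenvalues by a vanishing amount, but near the borderline it takes almost all the weight of their eigenvectors. We have not determined the spacing statistics along the spirals, nor how a core is shared among pairs of nearly equal length.

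## Appendix A: Proof of Theorem 1

Partition $V$ into cells of polynomially small diameter and mass, and replace $f$ by a step function. For a fine enough partition, the resolvent identity shows that (2) persists with a larger $C_0$, and that (3) and (4) transfer back to $f$. We may thus assume that $V$ is a finite set whose points have mass at least $N^{-C}$.

**The flow.** Give the Poisson points independent uniform arrival times in $[0,1]$ and number them in order of arrival. Let $n_t$ count the arrivals up to time $t$. Viewing measures as diagonal matrices, put
$$
\nu_t=\sum_{j\le n_t}\delta_{x_j}+(1-t)\mu,\qquad \mathcal G_t=(1-f\nu_t)^{-1}f.
$$
Then $\mathcal G_0=s$. If $\mathcal G_1$ exists, then $1-A$ is invertible and $\mathcal G_1$ is the kernel (1). We omit $t$ where possible.

Between arrivals, $\dot{\mathcal G}=-\mathcal G\mu\mathcal G$. An arrival at $v$ changes $\mathcal G(x,y)$ by
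$$
\tau(v)\,\mathcal G(x,v)\,\mathcal G(v,y),\qquad \tau=(1-g)^{-1},\qquad g(v)=\mathcal G(v,v). \tag{A1}
$$
The drift of a smooth functional therefore has two parts. The *linear part* is its derivative in the direction $\mathcal G(\tau-1)\mu\mathcal G$. The *remainder* is the Taylor remainder beyond first order of the jump (A1), integrated over $d\mu(v)$.

We work on $L^2(\mu)\oplus\ell^2(\mathbb N)$, where index $j\le n_t$ stands for $x_j$ and all later coordinates are zero. Let $\mathsf M_t$ be the operator with kernel $\mathcal G_t$, plus the identity on the indices $j\le n_t$. Its second diagonal block at $t=1$ is $M$. Let $a_v=\mathcal G(\cdot,v)$ and $b_v=\overline{\mathcal G(v,\cdot)}$, as vectors of this space.

We stop the process when one of the bounds
$$
n_t\le2N,\qquad \|\mathsf M\|\le N^{\delta/8},\qquad \max|\mathcal G|\le N^{-\delta/2},\qquad \|a_v\|^2,\|b_v\|^2\le C_1\ \text{ for all }v \tag{A2}
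$$
first fails. The constant $C_1$ is chosen below. The flow is well defined up to and including this time. We show that w.o.p. all four bounds then hold with room to spare, so that the process reaches $t=1$. For $n_t$ this is clear.

**The operator norm.** Let $H$ be the Hermitian block matrix with off-diagonal blocks $\mathsf M$ and $\mathsf M^*$. Put $\Phi=\mathrm{Tr}\,H^{2p}$ for an integer $p\ge2$. By (2), $\Phi_0\le C_pN$.

Let $e$ be the basis vector of the next arrival, so that $\mathsf Me=\mathsf M^*e=0$. By (A1), an arrival at $v$ adds $\tau(a_v+e)(b_v+e)^*$ to $\mathsf M$. The corresponding jump $W_v$ of $H$ has rank two, with bounded eigenvalues $\pm\lambda$ and unit eigenvectors $e_\pm$.

Let $m=\max_\pm\langle e_\pm,H^{2p-2}e_\pm\rangle$. For $k\le2p-2$, the Cauchy–Schwarz and Jensen inequalities bound every matrix element of $H^k$ between these eigenvectors by $m^{k/(2p-2)}$. Hence each word in $\mathrm{Tr}(H+W_v)^{2p}$ with at least two factors $W_v$ has modulus at most
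$$
C_p\lambda^2(1+m)\le C_p\,\mathrm{Tr}\big[(1+H^{2p-2})W_v^2\big].
$$
We have $\int a_va_v^*\,d\mu\le\mathsf M\mathsf M^*$ and $\int b_vb_v^*\,d\mu\le\mathsf M^*\mathsf M$. Therefore
$$
\int W_v^2\,d\mu(v)\le CH^2+CN(ee^*\oplus ee^*).
$$
Since $\mathrm{Tr}\,H^2\le CN$ by (A2), the remainder is at most $C_p(N+\Phi)$.

In the linear part, the terms containing $e$ vanish. Hölder's inequality for traces bounds the rest by $C_p\Phi\,\|\mathsf M\|\max|\tau-1|\le C_p\Phi$. Thus the stopped process $e^{-C_pt}(N+\Phi)$ is a supermartingale. The maximal inequality, with $p$ arbitrarily large, gives $\sup_t\|\mathsf M_t\|\prec1$.

**The entries.** For even $p$, put
$$
Y=\iint|\mathcal G|^{p+2}d\mu\,d\mu+\int|g|^pd\mu,
$$
$$
I_k(x)=\int\big(|\mathcal G(x,y)|^k+|\mathcal G(y,x)|^k\big)d\mu(y),\qquad m(x)=\big(I_{p+2}(x)+|g(x)|^p\big)^{1/p}.
$$
Then $\int m^pd\mu\le2Y$. Since $I_2\le2C_1$, Hölder's inequality gives $I_{k+2}\le Cm^k$ for $0\le k\le p$.

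By Young's inequality, the Taylor remainder of $|\mathcal G(x,y)|^{p+2}$ is at most
$$
C_p|\mathcal G(x,v)|^2\big(|\mathcal G(x,y)|^{p+2}+|\mathcal G(v,y)|^{p+2}\big).
$$
Its integral over $x,y,v$ is at most $C_pY$. The remainder of $|g(x)|^p$, integrated over $v$, is at most $C_p(|g|^{p-2}I_4+I_{2p})\le C_pm^p$.

The $(x,y)$ entry of $\mathcal G(\tau-1)\mu\mathcal G$ is bounded by $\beta(x)+\beta(y)$, where
$$
\beta(x)=\int\big(|\mathcal G(x,v)|^2+|\mathcal G(v,x)|^2\big)|g(v)|\,d\mu(v).
$$
The Schur test gives $\|\beta\|_p\le C\|g\|_p$. The linear part is therefore at most
$$
C_p\int(I_{p+1}+|g|^{p-1})\beta\,d\mu\le C_p\int m^{p-1}\beta\,d\mu\le C_pY.
$$
So the stopped process $e^{-C_pt}Y$ is a supermartingale, and $Y_0\le C_pN^{1-p\delta}$. Since $\max|\mathcal G|^{p+2}\le N^CY$ with $C$ independent of $p$, we get $\sup_t\max|\mathcal G_t|\prec N^{-\delta}$.

**The intensities.** Let $\Psi=\mathcal G(\cdot,y)+z\,\mathcal G(\cdot,y')$ with $z\in\{0,\pm1,\pm i\}$, and put
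$$
J=\int|\Psi|^2u\,d\mu,\qquad P=\sum_{j\le n_t}|\Psi(x_j)|^2.
$$
Write $J(v)$ and $P(v)$ for these quantities when $\Psi=\mathcal G(\cdot,v)$. An arrival at $v$ produces the jumps
$$
\Delta J=2\,\mathrm{Re}[\tau\Psi\alpha](v)+|\tau\Psi|^2(v)\,J(v),\qquad
\Delta P=2\,\mathrm{Re}[\tau\Psi\alpha'](v)+|\tau\Psi|^2(v)\,(1+P(v)),
$$
where $\alpha(v)=\int\overline{\Psi(x)}\mathcal G(x,v)u(x)\,d\mu(x)$ and $\alpha'(v)=\sum_j\overline{\Psi(x_j)}\mathcal G(x_j,v)$.

By (A2), $\alpha$ and $\alpha'$ are bounded, and their $L^2(\mu)$ norms are $O(N^{\delta/8})$. The linear parts are thus $O(N^{-3\delta/8})$. The jumps are $O(N^{-\delta/2})$, and the predictable quadratic variations are $O(N^{-3\delta/4})$. Bernstein's inequality for martingales [18] gives, w.o.p. for all $t,y,y',z$,
$$
\begin{aligned}
J_t&=J_0+\int_0^t\!\!\int|\Psi_{t'}(v)|^2J_{t'}(v)\,d\mu(v)\,dt'+O(N^{-\delta/4}),\\
P_t&=\int_0^t\!\!\int|\Psi_{t'}(v)|^2\big(1+P_{t'}(v)\big)\,d\mu(v)\,dt'+O(N^{-\delta/4}).
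\end{aligned} \tag{A3}
$$

Let $\lambda_t=\max_vJ_t(v)/u(v)$. Since $J_0(v)=u(v)-1$, we have $\lambda_0\le1-1/C_0$. By (A3),
$$
\lambda_t\le1-\frac1{2C_0}+\int_0^t\lambda_{t'}^2\,dt',
$$
so $\lambda_t\le2C_0$ for $t\le1$. Gronwall's inequality then bounds $P_t(v)$ in terms of $C_0$ alone. This bounds $\|a_v\|^2$, and the transposed argument bounds $\|b_v\|^2$. Choosing $C_1$ above these bounds shows that the process reaches $t=1$, and proves (3).

Finally, let $Q_t=P_t+(1-t)J_t$. By (A3),
$$
Q_t=Q_0+\int_0^t\!\!\int|\Psi_{t'}(v)|^2\big[Q_{t'}(v)-Q_0(v)\big]d\mu(v)\,dt'+O(N^{-\delta/4}).
$$
Gronwall's inequality gives $Q_t(v)-Q_0(v)=O(N^{-\delta/4})$. Hence $P_1=J_0+O(N^{-\delta/4})$ for every $\Psi$, and (4) follows by polarization. ∎

## Appendix B: The dressed kernel of the Green's matrix

Let $\chi$ vanish on $[0,\frac12]$, equal one on $[1,\infty)$, and be linear in between. From now on,
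$$
f(x,y)=w\,G(|x-y|)\,\chi(|x-y|/r_0).
$$
The parameter $w$ ranges over the compact star-shaped set $\mathcal W=\{0\}\cup\{1/\Lambda:\Lambda\in\Omega_\theta\}$. Put
$$
\kappa=(1+4\pi\rho w)^{1/2}=1+\frac{\sigma w}{2R}+O(R^{-2}),\qquad G_\kappa(x,y)=\frac{e^{i\kappa|x-y|}}{|x-y|}.
$$
The same symbol denotes the operator on $L^2(\mu)$, and $G_1$ is the case $\kappa=1$.

**Lemma 5.** *For large $N$ and uniformly in $w\in\mathcal W$, the operator $1-T$ is invertible, $\|T\|+\|S\|\le C$, and*
$$
\sup|s|+\sup_y\|s(\cdot,y)-wG_\kappa(\cdot,y)\|_{L^2(\mu)}+\sup_x|u(x)-u_\Lambda(x/R)|\le C/r_0. \tag{B1}
$$

*Proof.* Cut off the kernel $\rho G_\kappa$ at distance $3R$. The resulting convolution has Fourier multiplier
$$
m(p)=\frac{4\pi\rho}{p}\int_0^{3R}e^{i\kappa r}\sin pr\,dr,\qquad |m(p)|\le\frac{C}{1+R|p-1|}+\frac{C}{1+Rp}.
$$
Hence $\|G_\kappa\|\le C$ and $\int_0^\infty|m|^2dp\le C/R$.

Let $\epsilon=R^{-1/4}$ and let $V_\epsilon=\{R<|z|<(1+2\epsilon)R\}$. We use the bound $J_{l+1/2}(x)^2\le C|x^2-l(l+1)|^{-1/2}$, valid for all $l\ge0$ and $x>0$ [19]. On the sector of one spherical harmonic of degree $l$, the convolution followed by restriction to $V_\epsilon$ has squared Hilbert–Schmidt norm
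$$
\int_0^\infty|m(p)|^2\int_R^{(1+2\epsilon)R}pr\,J_{l+1/2}(pr)^2\,dr\,dp\le C\sqrt\epsilon.
$$
Its operator norm on the whole space is therefore at most $C\epsilon^{1/4}$. Also, for $y\in V$,
$$
\rho\int_{V_\epsilon}|G_\kappa(z,y)|^2dz\le C\rho|V_\epsilon|^{1/3}\le C\epsilon^{1/3}.
$$

Let $\zeta$ be a smooth radial cutoff on the scale $\epsilon R$, equal to one on $(1+\epsilon)V$ and zero outside $(1+2\epsilon)V$. Apply $\nabla^2+1$ to $\zeta G_\kappa(\cdot,y)$ and convolve with $-G_1/4\pi$. For $x,y\in V$, this gives
$$
G_\kappa=G_1+wG_1G_\kappa+\mathcal E, \tag{B2}
$$
$$
\mathcal E(x,y)=w\rho\int_{V_\epsilon}G_1(x,z)\zeta(z)G_\kappa(z,y)\,dz-\frac1{4\pi}\int G_1(x,z)\,[\nabla^2,\zeta]G_\kappa(z,y)\,dz.
$$
In the last integral, the phase $|x-z|+|z-y|$ has radial derivative at least $\epsilon/3$. Each radial integration by parts gains a factor $C/(\epsilon^3R)=CR^{-1/4}$, so this integral is $O(R^{-10})$. The two bounds on $V_\epsilon$ show that the operator norm, the $L^2(\mu)$ norms of the columns, and the supremum of $\mathcal E$ are all $O(\epsilon^{1/6})=O(1/r_0)$.

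The operator norm and column norms of $T-wG_1$ are $O(r_0^2/R)$ and $O(\sqrt{r_0/R})$. Thus (B2) gives, in operator norm and in $L^2(\mu)$ respectively,
$$
(1-T)(1+wG_\kappa)=1+O(1/r_0),\qquad (1-T)\,wG_\kappa(\cdot,y)=f(\cdot,y)+O(1/r_0).
$$
Since $T$ is compact, $1-T$ has a bounded inverse. The second term of (B1) is then bounded as claimed.

Inserting this bound in $s=f+Ts$ and using (B2) gives $s=f+w(G_\kappa-G_1)+O(1/r_0)$ pointwise. As $|f|\le C/r_0$ and $|G_\kappa-G_1|\le C/R$, we get $\sup|s|\le C/r_0$.

After rescaling by $R$, the operators $K$ and $L_\Lambda$ differ by $O(1/r_0)$ on $L^\infty$. Together with (7), this bounds the last term of (B1). ∎

Theorem 1 therefore applies with $\delta=1/48$. Below, $M$, $\mathcal G$ and $\Gamma$ refer to the truncated matrix $B=(f(x_i,x_j))$. A union bound over a polynomially fine net, together with the resolvent identity, makes (3) and (4) simultaneous in $w\in\mathcal W$.

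## Appendix C: Elimination of the isolated points

We use the matrix Chernoff inequality [20] in the following form. If $\Pi$ is a Poisson process of intensity $\pi$, and the vectors $v_c$ lie in a space of dimension at most $N^C$, then
$$
\Big\|\sum_{c\in\Pi}v_cv_c^*\Big\|\prec\sup_c\|v_c\|^2+\Big\|\int v_cv_c^*\,d\pi\Big\|. \tag{C1}
$$
All kernels below have polynomially bounded Lipschitz constants. We may therefore replace functions by step functions, and suprema by maxima over nets.

By (C1) and Lemma 5, the operator from $L^2(\mu)$ to $\ell^2(X)$ with kernel $f$ satisfies
$$
\|f\|_{L^2(\mu)\to\ell^2(X)}\prec1,\qquad \sup_y\|f(\cdot,y)\|_{\ell^2(X)}\prec1. \tag{C2}
$$
The same bounds follow with $X'$ in place of $X$. The next lemma adapts a standard estimate for random submatrices [21].

**Lemma 6.** *Let $h$ be a kernel on $V\times V$, determined by $X'$, with Lipschitz constant at most $N^C$. Let $\varepsilon\ge1/r_0$ be deterministic. Consider the event that $\sup|h|\le\varepsilon$ and that the operator norm of $h$ and the norms of all its rows and columns in $L^2(\mu)$ are at most $r_0^2$. On this event,*
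$$
\|h|_{\mathcal C}\|\prec\varepsilon,\qquad \sup_x\|h(x,\cdot)\|_{\ell^2(\mathcal C)}\prec\varepsilon,
$$
*where $h|_{\mathcal C}$ is the matrix $(h(y,y'))_{y,y'\in\mathcal C}$.*

*Proof.* Let $\pi$ be the restriction of $\sum_{m\ge2}\mu^{\otimes m}/m!$ to connected tuples. Factor the Poisson weight of a configuration over its components. This shows that, given $X'$, the clusters form a Poisson process $\Pi$ of intensity $\pi$, conditioned to stay at distance at least $r_0$ from each other and from $X'$.

The conditioning event is decreasing in $\Pi$, and both norms are increasing. By the Harris–FKG inequality [22], it suffices to treat the unconditioned process.

Counting spanning trees shows that each coordinate marginal of $\pi$ is at most $C\rho r_0^3\mu$, and that w.o.p. no tuple has more than $\log N$ points. It is thus enough to treat the matrix $(h(c_a,c'_b))_{c,c'\in\Pi}$ for fixed coordinates $a,b$, with zero entries where a coordinate is absent. On $L^2(\pi)$, this kernel has operator, row and column norms at most $C(\rho r_0^3)^{1/2}r_0^2\le\varepsilon$. The scalar case of (C1) gives the second assertion.

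The diagonal of the matrix is bounded by $\varepsilon$. Its off-diagonal part is four times the average, over fair random splittings $\Pi=\Pi_1\cup\Pi_2$, of the block with rows in $\Pi_1$ and columns in $\Pi_2$. These two processes are independent. By (C1) for $\Pi_2$, the kernel has norm $\prec\varepsilon$ from $\ell^2(\Pi_2)$ to $L^2(\pi)$. Its rows have norms $\prec\varepsilon$ in $\ell^2(\Pi_2)$. By (C1) for $\Pi_1$, the block has norm $\prec\varepsilon$. Jensen's inequality for high moments passes this bound to the average. ∎

*Proof of (8).* Let $M'$, $\mathcal G'$ and $\Gamma'$ be the quantities of Sec. II formed from $f$ and the points of $X'$ only. Put
$$
\Theta(w)=\max\big(r_0^{-1}\|M'\|,\ r_0^{2/3}\sup|\mathcal G'|\big),
$$
with $\Theta=\infty$ if $M'$ does not exist.

Fix $w$ and suppose that $\Theta(w)\le2$, an event determined by $X'$. By (1) and (C2), the operator, row and column norms of $\mathcal G'$ are $\prec r_0$. Lemma 6 gives
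$$
\|\mathcal G'|_{\mathcal C}\|\prec r_0^{-2/3},\qquad \sup_x\|\mathcal G'(x,\cdot)\|_{\ell^2(\mathcal C)}\prec r_0^{-2/3}. \tag{C3}
$$
Block inversion of $1-B$ yields
$$
\mathcal G(x,y)=\mathcal G'(x,y)+\mathcal G'(x,\mathcal C)\,(1-\mathcal G'|_{\mathcal C})^{-1}\,\mathcal G'(\mathcal C,y),
$$
$$
M'=M_{X'X'}-M_{X'\mathcal C}\,(1-\mathcal G'|_{\mathcal C})\,M_{\mathcal CX'}.
$$
The kernel $\mathcal G'$ is symmetric, so (3) and (C3) imply $\sup|\mathcal G'|\prec1/r_0$ and $\|M'\|\prec1$.

Thus, w.o.p., $\Theta\le2$ implies $\Theta\le1$ at every point of an $N^{-20}$-net of $\mathcal W$. By the resolvent identity, $\Theta(w)\le1$ implies $\Theta(w')\le2$ whenever $|w-w'|\le3N^{-20}$. Since $\Theta(0)\le1$ and $\mathcal W$ is connected, (C3) and $\|M'\|\prec1$ hold throughout $\mathcal W$.

The matrices $wA$ and $B$ differ only within clusters. The Schur complement in Proposition 2 is therefore $\Lambda-D-E$, where $wE$ equals $\mathcal G'|_{\mathcal C}$ minus the cluster blocks of $B$. The entries of these blocks are $O(|w|/r_0)$. The matrix $\mathcal G'|_{\mathcal C}$ is analytic in $w$ and vanishes at $w=0$. By the maximum principle near $0$, its bound in (C3) survives division by $w$. This proves (8). ∎

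## Appendix D: Proof of Theorem 4

Let $\phi=\psi|_{\mathcal C}$. The eigenvalue equation reads
$$
\psi_x=\sum_{y\in\mathcal C}\mathcal G'(x,y)\phi_y\quad(x\in X'),\qquad D\phi=\Lambda\phi-E\phi. \tag{D1}
$$

**Proof of (14).** The first bound follows from (C3). Differentiating (1) gives
$$
\sum_{x\in X'}\mathcal G'(y,x)\,\mathcal G'(x,y')=(w\partial_w-1)\,\mathcal G'(y,y').
$$
The second bound now follows from Cauchy's estimate and (C3), applied with a slightly larger $\theta$.

**Proof of (15).** By (D1), $1-Z=\langle\phi,\Gamma'|_{\mathcal C}\,\phi\rangle$. As vectors in $\ell^2(X)$,
$$
\mathcal G(\cdot,y)=1_{X'}\mathcal G'(\cdot,y)+M\,1_{\mathcal C}\,\mathcal G'(\cdot,y),
$$
as one checks by applying $1-B$. The last term has norm $\prec r_0^{-2/3}$. Hence (4) and (B1) give, w.o.p. and uniformly,
$$
\Gamma'(y,y')=|w|^2\rho\int_V\overline{G_\kappa(x,y)}\,G_\kappa(x,y')\,u_\Lambda(x/R)\,dx+O(r_0^{-1/4}). \tag{D2}
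$$

Suppose first that $\ell=|y-y'|\ge r_0/2$. Let $r=|x-y|$ and $r'=|x-y'|$. In the coordinates $p=r+r'$, $t=r'-r$ and the azimuth $\vartheta$,
$$
\frac{dx}{rr'}=\frac{dp\,dt\,d\vartheta}{2\ell},\qquad p\le4R,\quad |t|\le\ell.
$$
For fixed $p$ and $\vartheta$, the point $x$ moves on an ellipse that meets $\partial V$ at most four times, and $x/R$ is $\frac12$-Hölder in $t/\ell$. The function $u_\Lambda=1+L_\Lambda u_\Lambda$ is also $\frac12$-Hölder. On each arc inside $V$, the integrand is therefore $e^{it}$ times a bounded $\frac14$-Hölder function of $t/\ell$. Shifting $t$ by $\pi$ shows that its integral is $O(\ell^{3/4})$. Thus $\Gamma'(y,y')=O(r_0^{-1/4})$.

Now apply Lemma 6, on a net of values of $w$, to $h=\Gamma'\chi(|y-y'|/r_0)$ with $\varepsilon=r_0^{-1/5}$. Its hypotheses hold w.o.p. by (C2) and $\|M'\|\prec1$, since the cutoff changes the operator norm by $O(\rho r_0^3)$. It follows that $\Gamma'|_{\mathcal C}$ is block diagonal up to $o(1)$ in norm.

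Within a cluster $c$, put $y_c=R\xi_c$ and $\omega=(x-y_c)/|x-y_c|$. For $y\in c$,
$$
G_\kappa(x,y)=G_\kappa(x,y_c)\,e^{-i\omega\cdot(y-y_c)}+o(1)\quad\text{in }L^2(\mu).
$$
Indeed, the region $|x-y_c|\le\sqrt R$ is negligible, and elsewhere the relative error is $O(r_0^2/\sqrt R)$. Substitution in (D2) gives (15).

**Proof of (16).** Since $|F_c|^2\le3\|\psi|_c\|^2$, equations (7) and (15) give $1\le CZ/(1-q)+o(1)$. This is the lower bound on $Z$.

For the upper bound, we may assume that $q$ exceeds a constant close to one that depends only on $\sigma$. By Sec. IV A, both $|w|$ and $1+\mathrm{Im}\,\Lambda$ are then bounded below by positive constants.

Let $\varphi_0\ge0$ be the normalized top eigenfunction of $L_\Lambda$. It is bounded, since $\varphi_0=q^{-2}L_\Lambda^2\varphi_0$, and so $\langle1,\varphi_0\rangle\ge C^{-1}$. The kernel (6) is bounded below, which gives
$$
u_\Lambda\ge C^{-1}\langle1,(1-L_\Lambda)^{-1}1\rangle\ge\frac{1}{C(1-q)}.
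$$
From any point of $\mathbb B$, the unit segments with directions in some cap of angular radius $\pi/3$ stay in $\mathbb B$. Choose such a cap for each cluster. Then (15) yields
$$
\sum_c\int_{\rm cap}|F_c|^2d\omega\le C(1-q). \tag{D3}
$$

For every $\epsilon>0$ there is a constant $C_\epsilon$ such that every cluster of at most three points satisfies
$$
\int_{S^2}|F_c|^2d\omega\le\epsilon\,\|\psi|_c\|^2+C_\epsilon\int_{\rm cap}|F_c|^2d\omega. \tag{D4}
$$
To see this, fix the cap by a rotation and suppose that (D4) fails. There is then a sequence with normalized coefficients, cap integrals tending to zero, and sphere integrals at least $\epsilon$. Along a subsequence, the coefficients converge and each difference of positions converges or tends to infinity. Cross terms between groups that move apart vanish in both integrals. Each group has a limiting pattern that vanishes on the cap, and hence on the sphere by analyticity. This is a contradiction.

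Finally, the spherical mean of $e^{i\omega\cdot y}$ is $\sin|y|/|y|$. By (D1) and (8),
$$
\frac1{4\pi}\sum_c\int_{S^2}|F_c|^2d\omega=Z+\mathrm{Im}\langle\phi,D\phi\rangle=(1+\mathrm{Im}\,\Lambda+o(1))\,Z.
$$
Sum (D4) over the clusters with $\epsilon$ small, and use (D3). This gives $Z\le C(1-q)$.

By (14), $\sum_x|\psi_x|^4\le Z^2+o(1)$ and $|\sum_x\psi_x^2|\le Z+o(1)$. The errors are absorbed for large $N$ because $1-q\ge1-\theta$. ∎
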